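# A Slab Limit for Depth-Induced Neural Network Gaussian Processes at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of fixed width whose hidden layers are summed through shortcut connections obeys a central limit theorem in its depth $L$. We ask whether the resulting Gaussian process describes the network as a function of its input. For Gaussian tanh layers, we prove that the output is uniformly tight if and only if the Lyapunov exponent is strictly negative. When the exponent is zero, the outputs at any fixed inputs converge to a single Gaussian value, yet the output keeps an oscillation of order one on every ball. If the input dimension is at least the width, we identify the limit: the graph of the network converges to a solid slab, centered at the Gaussian value, with an independent half-normal thickness. Finally, we show that the slab is invisible on any $\exp(o(\sqrt L))$ prescribed inputs and is resolved by any grid of mesh $\exp(-t_L\sqrt L)$ with $t_L\to\infty$.

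## I. INTRODUCTION

Gaussian processes are a standard description of random neural networks. When the width grows, the outputs at finitely many inputs become jointly Gaussian [1]. The convergence also holds uniformly on compact sets [2], [3], so the limit predicts the maximum and the oscillation of the network as well.

Zhang, Wang and Fan [4] proposed a Gaussian process induced by depth, NNGP$^{(d)}$. They keep the width fixed and add the hidden layers into the output. They also state a uniform tightness theorem as the basis for a functional limit. Their hypothesis makes every layer a strict contraction, which a Gaussian layer violates with positive probability. The natural replacement is a condition on the Lyapunov exponent $\lambda$, and the case $\lambda=0$ is the finite-width edge of chaos [5]. This raises a question: *for which $\lambda$ does NNGP$^{(d)}$ describe the whole function, and what does the function look like when it stops doing so?*

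The architecture of [4] has a coincidence of scales at $\lambda=0$. The image of the input space is microscopic in most layers, but is macroscopic in about $\sqrt L$ of them. For a fixed input, these layers contribute random signs and move the unnormalized output by only $L^{1/4}$. An input chosen after seeing the weights can gain in a positive fraction of them, and so gains order $\sqrt L$. This is exactly the normalization of the central limit theorem. The limit therefore has a second component, which no finite-dimensional distribution detects.

**Main Contributions.** We prove that the graph of the critical network converges to a random slab, and we find the law of that slab (Theorem 1). We give a necessary and sufficient condition for uniform tightness of the output, for every width and input dimension (Theorem 2). We determine the scale at which the slab becomes visible (Theorem 3). The earlier results on zero exponents that we know of concern finitely many trajectories, whereas these theorems control all inputs at once.

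## II. PRELIMINARIES

Fix a width $n$ and parameters $w,\beta>0$. Let $\sigma=\tanh$ and $Q=[-1,1]^n$. The layers are the independent maps
$$F_l(z)=\sigma(W^lz+b^l),\qquad W^l_{ij}\sim\mathcal N(0,w^2/n),\quad b^l_i\sim\mathcal N(0,\beta^2),\quad l\ge1,$$
with independent entries. We write $F$ for a generic layer, $F_{k,l}=F_l\circ\dots\circ F_{k+1}$, and $J_l(z)=\nabla F_{0,l}(z)$. The first $l$ layers generate the $\sigma$-field $\mathcal F_l$.

An input $x\in\mathbb R^d$ enters through an independent layer $z^0(x)=\sigma(W^0x+b^0)$, whose entries are independent, centered and nondegenerate Gaussians. With $a(z)=\sum_i z_i$, put
$$S_L(z)=\sum_{l=1}^L a(F_{0,l}(z)),\qquad f_L(x)=\frac{S_L(z^0(x))}{\sqrt{nL}},\qquad m_L=\frac{S_L(0)}{\sqrt{nL}}.$$
Thus $f_L$ is the shortcut network of [4] with separation $\hbar=1$. Since $F$ and $-F$ have the same law, each $S_L(z)$ is a centered martingale.

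For a compact set $B$, let $|B|=\max_{y\in B}|y|$. Let $\operatorname{osc}_U f=\sup_Uf-\inf_Uf$, and let $G,G'$ be independent standard Gaussians. Unless stated otherwise, the positive constants $c,C$ depend only on $(n,w,\beta)$, and they may change between lines.

**Definition 1.** The **Lyapunov exponent** is $\lambda=\lim_l l^{-1}\mathbb E\log\|J_l(z)\|$. The network is **critical** if $\lambda=0$.

Appendix A shows that this limit exists and does not depend on $z$. It also shows that $m_L\Rightarrow\sqrt q\,G$ for a constant $q>0$, and that critical networks exist.

**Proposition 1.** *For every sufficiently large $n$, there is $w>0$ such that the network with $\beta=w$ is critical.*

We use two classical limit theorems.

- *Kingman's theorem* [6]. Let $(\Gamma_{i,k})$ be integrable and stationary under an ergodic shift, with $\Gamma_{i,k}\le\Gamma_{i,j}+\Gamma_{j,k}$ and $\mathbb E\Gamma_{0,k}\ge-Ck$. Then $\Gamma_{0,k}/k$ converges almost surely to a finite constant.
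- *The martingale invariance principle* [7, Theorem 7.1.4]. Suppose the increments of a vector martingale have bounded conditional fourth moments, and the averages of their conditional covariances converge in probability to a constant matrix. Then the diffusively rescaled martingale converges to Brownian motion with that covariance.

## III. MAIN RESULTS

### A. The Slab Limit of the Critical Network

**Theorem 1.** *Let $\lambda=0$ and $d\ge n$. There are a constant $\kappa>0$, depending only on $(n,w,\beta)$, and random variables $\omega_L\ge0$ such that*
$$(m_L,\omega_L)\Rightarrow(\sqrt q\,G,\ \kappa|G'|)$$
*and, for every $x\in\mathbb R^d$ and every nonempty open $U\subset\mathbb R^d$,*
$$f_L(x)=m_L+o_P(1),\qquad \sup_Uf_L=m_L+\omega_L+o_P(1),\qquad \inf_Uf_L=m_L-\omega_L+o_P(1).$$
*Consequently, over any closed ball $\mathcal X$, the graph of $f_L$ converges in law, in the Hausdorff metric, to the slab*
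$$\mathcal X\times\big[\sqrt q\,G-\kappa|G'|,\ \sqrt q\,G+\kappa|G'|\big].$$

The limiting Gaussian process is thus constant in $x$, but every ball contains inputs that nearly attain the global maximum and the global minimum. In particular, the probability that $f_L$ takes both signs on $U$ tends to $\frac2\pi\arctan(\kappa/\sqrt q)$, however small $U$ is.

The proof cuts the depth into i.i.d. blocks, each with infinite mean length but finite mean total diameter. The maximum of the output is subadditive over blocks, and the number of blocks is asymptotically half-normal. Write
$$D_l=|F_{0,l}(Q)-F_{0,l}(0)|.$$
We need three lemmas, which are proved in Appendices C–E.

**Lemma 1.** *If $\lambda<0$, then $\sum_lD_l<\infty$ almost surely. If $\lambda=0$, then*
$$\mathbb E\sum_{l\le L}D_l^{1/4}\le C\sqrt L,\qquad \mathbb E\Big(\sum_{l\le L}D_l\Big)^2\le CL.$$

**Lemma 2.** *Let $\gamma$ be a continuous path in $Q$ with distinct endpoints. If $\lambda=0$, then $\liminf_L L^{-1/2}\,\mathbb E\max_\gamma S_L\ge c$. If $\lambda>0$, then $\liminf_L L^{-1}\,\mathbb E\max_\gamma S_L\ge c$. The constant $c$ does not depend on $\gamma$.*

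Given a finite stopping time $T\ge1$, set $T_0=0$ and let $T_{j+1}-T_j$ be the value of $T$ computed from the layers after $T_j$. The blocks of layers $(T_j,T_{j+1}]$ are i.i.d. Let $N_L=\max\{j:T_j\le L\}$.

**Lemma 3.** *If $\lambda=0$, there are an almost surely finite stopping time $T\ge1$ and a constant $\nu>0$ such that*
$$\mathbb ET=\infty,\qquad \mathbb E\sum_{l\le T}D_l^{1/4}<\infty,\qquad (m_L,\ N_L/\sqrt L)\Rightarrow(\sqrt q\,G,\ \nu|G'|).$$
*The same convergence holds conditionally on any event in $\mathcal F_1$ of positive probability.*

***Finishing the Proof of Theorem 1.*** Let $M_L^+$ and $M_L^-$ be the maximum and the minimum of $S_L/\sqrt{nL}$ over $Q$.

*Step 1: subadditivity.* For $T_{j-1}<l\le T_j$, define
$$\bar z_l=F_{T_{j-1},l}(0),\qquad \bar D_l=|F_{T_{j-1},l}(Q)-\bar z_l|.$$
Let $\Xi_j$ be the sum of $\bar D_l$ over this block. The $\Xi_j$ are i.i.d., and they are integrable by Lemma 3 because $D_l\le2\sqrt n$. Set
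$$\Gamma_{i,k}=\max_{z\in Q}\sum_{T_i<l\le T_k}\big[a(F_{T_i,l}(z))-a(\bar z_l)\big].$$
Every layer maps $Q$ into itself, and $\bar z_l$ does not depend on $i$. Hence
$$\Gamma_{i,k}\le\Gamma_{i,j}+\Gamma_{j,k},\qquad |\Gamma_{i,k}|\le\sqrt n\sum_{i<j\le k}\Xi_j.$$
By Kingman's theorem, $\Gamma_{0,k}/k$ converges almost surely to a constant $g_+$. Put $\bar S_L=\sum_{l\le L}a(\bar z_l)$. Since $\Xi_j/j\to0$,
$$\max_QS_L-\bar S_L=\Gamma_{0,N_L}+O(\Xi_{N_L+1})=(g_++o(1))N_L\quad\text{a.s.}$$

The process $S_L(0)-\bar S_L$ is a martingale with increments bounded by $\sqrt n\,\bar D_l$. By Wald's identity, its variance is at most $C\,\mathbb E\Xi_1\,\mathbb E(N_L+1)$. This is $o(L)$ by the elementary renewal theorem, since $\mathbb ET=\infty$. Repeating the argument with $-a$ in place of $a$, we obtain constants $g_\pm$ with
$$M_L^\pm=m_L\pm g_\pm N_L/\sqrt{nL}+o_P(1).\tag{1}$$

*Step 2: the constant.* Negating all biases replaces $S_L(z)$ by $-S_L(-z)$. So $M_L^+-m_L$ and $m_L-M_L^-$ have the same law, and Lemma 3 gives $g_+=g_-=:g\ge0$. Define $\omega_L=gN_L/\sqrt{nL}$ and $\kappa=g\nu/\sqrt n$.

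We have $0\le M_L^+-m_L\le L^{-1/2}\sum_{l\le L}D_l$, which is bounded in $L^2$ by Lemma 1. Since $\mathbb Em_L=0$, it follows that $\kappa\,\mathbb E|G'|=\lim_L\mathbb EM_L^+$. This is positive by Lemma 2.

*Step 3: small balls.* Let $B$ be a closed ball in the interior of $Q$, and let $M_L^+(B)$ be the maximum of $S_L/\sqrt{nL}$ over $B$. The event $\mathcal A=\{F_1(Q)\subset B\}$ has positive probability. On $\mathcal A$,
$$\max_QS_L\le2n+\max_{y\in B}\sum_{l=2}^{L+1}a(F_{1,l}(y)).$$
The last maximum is independent of $\mathcal A$ and has the law of $\max_BS_L$. By (1) and Lemma 3, $M_L^+$ has the same limit law with or without conditioning on $\mathcal A$. Therefore
$$\mathbb E\arctan M_L^+(B)\ge\mathbb E[\arctan M_L^+\mid\mathcal A]-o(1)=\mathbb E\arctan M_L^+-o(1).$$
But $M_L^+(B)\le M_L^+$, and $M_L^+$ is tight. Hence $M_L^+-M_L^+(B)\to0$ in probability. The minimum is handled in the same way.

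*Step 4: inputs.* Since $d\ge n$, the matrix $W^0$ is almost surely onto, so $z^0(U)$ contains a ball. Conditioning on the input layer, Step 3 and (1) give the formulas for $\sup_Uf_L$ and $\inf_Uf_L$. For fixed $x$, orthogonality of martingale increments and Lemma 1 give
$$\mathbb E(f_L(x)-m_L)^2\le L^{-1}\sum_{l\le L}\mathbb ED_l^2\le CL^{-1/2}.$$

Finally, the graph over $\mathcal X$ lies in $\mathcal X\times[M_L^-,M_L^+]$. Given $\varepsilon>0$, choose finitely many open balls $U_i\subset\mathcal X$ such that each point of $\mathcal X$ is within $\varepsilon$ of every point of some $U_i$. Each $f_L(U_i)$ is an interval whose endpoints are $M_L^\pm+o_P(1)$. So the Hausdorff distance from the graph to $\mathcal X\times[M_L^-,M_L^+]$ is at most $\varepsilon+o_P(1)$. $\square$

**Discussions.** The condition $d\ge n$ is used only in Step 4. It holds in the image experiments of [4], where the width is the number of classes. For $d<n$, Theorem 2 shows that the oscillation still has order one, but we do not identify its limit law. The constant $\kappa$ comes from a subadditive limit, and we have no closed formula for it.

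### B. A Sharp Criterion for Uniform Tightness

**Theorem 2.** *Let $d,n\ge1$, and let $\mathcal X\subset\mathbb R^d$ be a closed ball. The laws of $f_L$ are uniformly tight in $\mathcal C(\mathcal X,\mathbb R)$ if and only if $\lambda<0$. More precisely, for every nonempty open $U$:*

1. *If $\lambda<0$, then $\sup_x|f_L(x)-m_L|=O(L^{-1/2})$ almost surely.*
2. *If $\lambda=0$, then $\mathbb E(\operatorname{osc}_{\mathbb R^d}f_L)^2\le C$ and $\liminf_L\mathbb P(\operatorname{osc}_Uf_L\ge c)\ge c$.*
3. *If $\lambda>0$, then $\liminf_L\mathbb P(\operatorname{osc}_Uf_L\ge c\sqrt L)\ge c$.*

*The constants do not depend on $U$.*

The first two cases have the same finite-dimensional limit, with constant kernel $q$. Uniform tightness is what tells them apart.

*Proof.* We have $\sup_x|f_L(x)-m_L|\le L^{-1/2}\sum_{l\le L}D_l$. Lemma 1 gives part 1 and the upper bound in part 2. In case 1, $f_L$ converges in law in $\mathcal C(\mathcal X,\mathbb R)$ to the constant function $\sqrt q\,G$, so it is uniformly tight.

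Let $\lambda\ge0$. The image under $z^0$ of a segment in $U$ is almost surely a path with distinct endpoints. Since $\mathbb Ef_L(x)=0$, we have $\mathbb E\operatorname{osc}_Uf_L\ge\mathbb E\sup_Uf_L$. Apply Lemma 2 conditionally on $z^0$, followed by Fatou's lemma. For all large $L$, this gives $\mathbb E\operatorname{osc}_Uf_L\ge c$ if $\lambda=0$, and $\mathbb E\operatorname{osc}_Uf_L\ge c\sqrt L$ if $\lambda>0$.

The Paley–Zygmund inequality now gives the probability bounds. It uses the $L^2$ bound in case 2 and $|f_L|\le\sqrt{nL}$ in case 3. These bounds hold for arbitrarily small $U\subset\mathcal X$, so the Arzelà–Ascoli criterion rules out tightness. $\square$

### C. The Resolution of the Slab

**Theorem 3.** *Let $\lambda=0$ and $d\ge1$.*

1. *For every deterministic set $\mathcal D$ of $N$ inputs,*
$$\mathbb E\max_{x\in\mathcal D}|f_L(x)-m_L|\le CL^{-1/4}\sqrt{\log 2N}.$$
2. *$\mathbb E\log^+\operatorname{Lip}(f_L)\le C\sqrt L$, where $C$ also depends on the law of the input layer.*

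By part 1, the network is asymptotically constant on any $\exp(o(\sqrt L))$ prescribed inputs. By part 2, a grid of mesh $\exp(-t_L\sqrt L)$ in a ball recovers the maximum and the minimum over that ball up to $o_P(1)$, whenever $t_L\to\infty$. The exponent $1/2$ is therefore sharp.

*Proof of part 1.* Take independent uniform signs $\epsilon_l$ for $l\ge1$, and let $\epsilon_0=1$. Replacing $(W^l,b^l)$ by $(\epsilon_l\epsilon_{l-1}W^l,\epsilon_lb^l)$ preserves the law of the network and multiplies $F_{0,l}$ by $\epsilon_l$. Given the original weights, each $f_L(x)-m_L$ becomes a Rademacher sum with coefficients bounded by $D_l/\sqrt L$. The sub-Gaussian maximal inequality bounds the expected maximum by
$$\Big(2\log(2N)\,L^{-1}\sum_{l\le L}D_l^2\Big)^{1/2}.$$
Lemma 1 and Jensen's inequality complete the proof. $\square$

Part 2 is proved in Appendix C.

## IV. RELATED WORK

**Deep Networks and Gaussian Processes.** The architecture and the tightness question come from [4], but our proofs do not use its theorems. Functional limits in the width were proved by Bracale *et al.* [2] and Hanin [3]. The order-to-chaos transition at infinite width was described by Poole *et al.* [8].

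At finite width, Caesar [5] treats the logarithmic distance between two inputs as a random walk. That work computes the critical line perturbatively and reports the $t^{-1/2}$ survival law of excursions. Kozdoba and Mannor [9] prove a sharp synchronization threshold for compositional Gaussian processes, for finitely many inputs and on either side of the threshold. Neither work studies the extremes of the layer sum over a continuum of inputs.

**Random Maps and Zero Exponents.** Central limit theorems along one trajectory are well developed under contraction hypotheses [10], [11]. The closest work on the critical case is that of Baxendale and Stroock [12] for stochastic flows, and of Goverse, Homburg and Lamb [13] for circle endomorphisms. They establish infinite stationary measures for the two-point motion, and [13] proves its intermittency.

We borrow from them the use of sub- and supermartingales close to the logarithmic distance. Here that device is extended from pairs to arbitrary compact sets. Half-normal occupation laws go back to Darling and Kac [14]. The sign argument in Lemma 2 is a form of the Rademacher contraction principle [15], and the conditional convergence in Lemma 3 is mixing in the sense of Rényi. To our knowledge, the slab limit and the failure of tightness at $\lambda=0$ are new for random maps as well as for neural networks.

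## V. Conclusions and Prospects

For Gaussian tanh layers, NNGP$^{(d)}$ is a uniform limit exactly when $\lambda<0$. At $\lambda=0$ and $d\ge n$, it gives only the midline of a slab, whose thickness counts the layers in which the network separates its inputs. It remains open whether the same constant $\kappa$ governs $d<n$, and how $\kappa$ depends on the width.

## VI. Appendices

### A. The Tangent Chain

For $\theta=(z,v)\in Q\times\mathbb S^{n-1}$, put $h=Wz+b$ and $u=Wv$. The pairs $(h_i,u_i)$ are i.i.d. centered Gaussians with covariance
$$\Sigma_\theta=\frac{w^2}{n}\begin{pmatrix}|z|^2&\langle z,v\rangle\\ \langle z,v\rangle&1\end{pmatrix}+\begin{pmatrix}\beta^2&0\\0&0\end{pmatrix}.$$
Its determinant is at least $w^2\beta^2/n$, so its eigenvalues lie in $[c,C]$. Also $\nabla F(z)v=\sigma'(h)\odot u$, where $\odot$ is the coordinatewise product. Let $P$ be the kernel of the chain
$$\theta\mapsto\big(F(z),\ \nabla F(z)v/|\nabla F(z)v|\big).$$
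The new state is a fixed function of $(h,u)$. We record four facts.

**(A1)** The densities of $(h,u)$ have a common positive lower bound on the unit cube. By Doeblin's theorem, $P$ has a unique invariant law $\pi$, and $\|P^j\varphi-\pi(\varphi)\|_\infty\le Ce^{-cj}\|\varphi\|_\infty$. In particular, bounded functions obey the law of large numbers from every starting state.

**(A2)** If $\sup_\theta\mathbb E_\theta\varphi(h,u)^2<\infty$, then $\theta\mapsto\mathbb E_\theta\varphi(h,u)$ is Lipschitz. Indeed, the Hellinger distance between the two Gaussian laws is at most $C\|\Sigma_\theta-\Sigma_{\theta'}\|$, and Cauchy–Schwarz gives the claim.

**(A3)** Since $e^{-2|t|}\le\sigma'(t)\le1$,
$$\log|u_1|-2|h_1|\le\log|\nabla F(z)v|\le\log\|W\|.$$
So all moments of $\log|\nabla F(z)v|$ are bounded uniformly in $\theta$. Let $\chi(\theta)$ be its mean. By (A1), the quantity
$$\mathbb E\log|J_l(z)v|-l\pi(\chi)=\sum_{j<l}\big(P^j\chi(\theta)-\pi(\chi)\big)$$
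is uniformly bounded and converges as $l\to\infty$.

**(A4)** Uniformly in $\theta$ and $l\ge1$,
$$\mathbb E\big(\|J_l(z)\|/|J_l(z)v|\big)^{1/2}\le C.$$
To see this, write $J_l(z)=\Pi W^1$, where $\Pi$ depends only on $h$ and the later layers. Let $e$ be a top right singular vector of $\Pi$. The ratio is at most $\|W^1\|/|\langle e,u\rangle|$. Given $h$ and the later layers, $\langle e,u\rangle$ is Gaussian with variance at least $c$. Hence $\mathbb E|\langle e,u\rangle|^{-3/4}\le C$, and Hölder's inequality gives the bound.

By (A3) and (A4), $\lambda$ exists and equals $\pi(\chi)$. The variance of $a(F(z))$ is $n\,\mathbb E\sigma(h_1)^2$. So (A1) and the martingale invariance principle give $m_L\Rightarrow\sqrt q\,G$, with $q=\int z_1^2\,d\pi>0$.

*Proof of Proposition 1.* The Hellinger bound shows that each $P^j\chi(\theta)$ is continuous in $(w,\beta)$. The constants in (A1) are locally uniform in these parameters, so $\lambda$ is continuous. Jensen's inequality gives $\lambda\le\log w$, which is negative for $w<1$.

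Now take $\beta=w$. Then $\operatorname{Var}h_i\le2w^2$. Given $h$, the $u_i$ are independent Gaussians with a common variance of at least $w^2/2n$. Anderson's inequality, together with the fact that $\sigma'(t)$ decreases in $|t|$, gives
$$\lambda\ge\tfrac12\,\mathbb E\log\Big(\frac{w^2}{2n}\sum_{i=1}^n\sigma'(\sqrt2\,wG_i)^2\,G_i'^{\,2}\Big),$$
where all $G_i,G_i'$ are independent standard Gaussians.

The logarithm of an average is at least the average of the logarithms, and here the latter converges in $L^1$. Fatou's lemma therefore gives
$$\liminf_{n\to\infty}\lambda\ge\tfrac12\log\big(\tfrac12w^2\,\mathbb E\sigma'(\sqrt2\,wG)^2\big).$$
This is positive for large $w$, because the expectation has order $1/w$. The intermediate value theorem completes the proof. $\square$

### B. A Logarithmic Potential for Sets

Let $z\in Q$, let $B\subset\mathbb R^n$ be compact with $|B|>0$, and let $0\le r\le2\sqrt n$. A compact set $B'$, determined by $F$, is an **$r$-distorted image** of $(z,B)$ if it has the following form. It consists of vectors $\Delta\nabla F(z)y$, where $y$ runs through $B$. For each $y$, the matrix $\Delta$ runs through a nonempty family of diagonal matrices with entries in $[e^{-2r\|W\|},e^{2r\|W\|}]$.

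Put $\eta=e^{2r\|W\|}-1$, so that $\mathbb E\eta^k\le C_kr^k$. Since $|(\log\sigma')'|\le2$, the mean value theorem shows that, for compact $A\subset Q$, the set $F(A)-F(z)$ is an $|A-z|$-distorted image of $(z,A-z)$.

**Lemma 4.** *There is a Borel function $\Psi(z,B)=\log|B|+O(1)$ such that $\Psi(z,tB)=\Psi(z,B)+\log t$ for $t>0$, and $\Psi(-z,-B)=\Psi(z,B)$. For every $r$-distorted image $B'$, the increment $\xi=\Psi(F(z),B')-\Psi(z,B)$ satisfies:*

- *(a) $|\Psi(F(z),B')-\Psi(F(z),\nabla F(z)B)|\le C\sqrt\eta$.*
- *(b) $\mathbb E\xi\le\lambda+C\sqrt r$. If $B$ is a single point, then $|\mathbb E\xi-\lambda|\le C\sqrt r$.*
- *(c) $\mathbb E\xi^4\le C$. For every $K$ there is $p_K>0$, independent of $z,B,B'$, with $\mathbb P(\xi\le-K)\ge p_K$.*

*Proof.* Define
$$\Psi_l(z,B)=\mathbb E\log|J_l(z)B|-l\lambda,\qquad \Psi=\liminf_{l\to\infty}\Psi_l.$$
Let $v$ be the direction of a longest vector in $B$. Then $|B|\,|J_lv|\le|J_lB|\le|B|\,\|J_l\|$, so (A3) and (A4) give $|\Psi_l-\log|B||\le C$. Homogeneity is immediate, and the symmetry follows by negating $W^1$.

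Suppose that every point of a set $\tilde B$ is within $\varepsilon|B|$ of $B$. Then
$$|J_l\tilde B|\le|J_lB|\big(1+\varepsilon\|J_l\|/|J_lv|\big).$$
Since $\log(1+t)\le\sqrt t$, (A4) gives $\Psi(z,\tilde B)\le\Psi(z,B)+C\sqrt\varepsilon$. As $\|\Delta^{\pm1}-I\|\le\eta$, this applies in both directions to $B'$ and $\nabla F(z)B$, with $\varepsilon=\eta$. This proves (a).

Independence of the layers gives $\Psi_{l+1}(z,B)=\mathbb E\Psi_l(F(z),\nabla F(z)B)-\lambda$. By Fatou's lemma,
$$\mathbb E\Psi(F(z),\nabla F(z)B)\le\Psi(z,B)+\lambda.$$
For a single point, $\Psi_l$ converges by (A3), and dominated convergence gives equality. Together with (a), this proves (b).

Finally,
$$\log|\nabla F(z)v|-2r\|W\|-C\le\xi\le\log\|W\|+2r\|W\|+C.$$
The moment bound follows from (A3). The probability bound follows by taking $\|W\|$ small. $\square$

The *drift* of a function is its expected change over one layer. Its *martingale part* is the running sum of its increments minus their drifts. For a pair $z\ne z'$, write $\rho=|z'-z|$ and $Y=\Psi(z,\{z'-z\})$. Layers are almost surely injective, so pairs stay distinct.

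**Lemma 5.**

- *(a) If $\lambda\le0$, there is a function $V(z,A)=\log D+O(1)$, where $D=|A-z|$ and $A\subset Q$, whose drift is at most $c\lambda-cD^{1/4}$.*
- *(b) If $\lambda\ge0$, there are $r_0\in(0,1)$ and a function $Z(z,z')=\log\rho+O(1)$ whose drift is at least $\lambda/2$ whenever $\rho<r_0$.*

*The increments of $V$, $Y$ and $Z$ have fourth moments at most $C$ and variances at least $c$.*

*Proof.* (a) The value $y=\Psi(z,A-z)$ is bounded above by a constant $y^*$. Choose a concave function $\phi$ with $\phi'(y)=\exp(-\Lambda e^{y/4})$. On $(-\infty,y^*]$, we have $\phi(y)=y+O(1)$ and $\phi'\ge\phi'(y^*)>0$. Concavity gives
$$\phi(y+\xi)-\phi(y)\le\phi'(y)\xi-\mathbf 1_{\{\xi\le-2\}}\big(\phi'(y-1)-\phi'(y)\big).$$
Moreover,
$$\phi'(y-1)-\phi'(y)\ge\phi'(y)\,\Lambda(1-e^{-1/4})\,e^{y/4}.$$
By Lemma 4, the drift of $V=\phi(\Psi)$ is at most
$$\phi'(y)\Big[\lambda+Ce^{y/4}-p_2\Lambda(1-e^{-1/4})e^{y/4}\Big],$$
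where $C$ does not depend on $\Lambda$. A sufficiently large $\Lambda$ proves (a).

(b) If $\lambda>0$, take $Z=Y$ and use Lemma 4(b). If $\lambda=0$, take $Z=2Y-\phi(Y)$. Part (a) with $A=\{z'\}$ shows that its drift is at least $c\rho^{1/4}-C\rho^{1/2}$, which is nonnegative for small $\rho$.

Each increment differs by $O(1)$ from the corresponding $\xi$, so it has a bounded fourth moment and a bounded mean. By Lemma 4(c), it lies at least $1$ below its mean with probability at least $c$. This bounds the variance from below. $\square$

Let $X$ be any of the resulting martingale parts. Then $cL\le\mathbb EX_L^2\le CL$, and Burkholder's inequality gives $\mathbb EX_L^4\le CL^2$. By the Hölder and Doob inequalities,
$$\mathbb EX_L^+=\tfrac12\mathbb E|X_L|\ge c\sqrt L,\qquad \mathbb E\max_{l\le L}|X_l|\le C\sqrt L.\tag{2}$$
The Paley–Zygmund inequality gives $\mathbb P(X_{m+L}-X_m\ge c\sqrt L\mid\mathcal F_m)\ge c$. Lévy's zero-one law then yields
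$$\sup_lX_l=\infty\quad\text{a.s.}\tag{3}$$

### C. Proofs of Lemma 1 and Theorem 3(2)

*Proof of Lemma 1.* Let $V_l=V(F_{0,l}(0),F_{0,l}(Q))$. If $\lambda<0$, Lemma 5(a) and the martingale strong law give $\limsup_lV_l/l<0$. Hence $D_l$ decays exponentially.

Let $\lambda=0$, and follow the pair started at $(0,e_1)$. Since $D_l\ge\rho_l$, we have $V_l\ge Z_l-C$. Therefore
$$c\,\mathbb E\sum_{l<L}D_l^{1/4}\le V_0-\mathbb EV_L\le C-\mathbb EZ_L.$$
Let $t\le L$ be the last time with $\rho_t\ge r_0$, which exists because $\rho_0=1$. The drift of $Z$ is at least $-C$ at time $t$ and is nonnegative afterwards. With $X$ the martingale part of $Z$, this gives
$$Z_L\ge-C-2\max_{l\le L}|X_l|.$$
The first estimate now follows from (2).

For the second, let $\delta_l=\operatorname{diam}F_{0,l}(Q)$, so that $D_l\le\delta_l\le2D_l$. Since $F_{0,m}(Q)\subset F_{l,m}(Q)$, the first estimate gives
$$\mathbb E\Big[\sum_{l<m\le L}\delta_m\,\Big|\,\mathcal F_l\Big]\le C\sqrt L.$$
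Expanding the square yields $\mathbb E(\sum_{l\le L}\delta_l)^2\le CL$. $\square$

*Proof of Theorem 3(2).* Let $B_l=\{J_l(y)v:y\in Q,\ |v|=1\}$. Then $B_{l+1}$ is a $D_l$-distorted image of $(F_{0,l}(0),B_l)$. By Lemma 4,
$$\log|B_l|\le C+X_l+C\sum_{k<l}D_k^{1/2},$$
where $X$ is the martingale part of $\Psi(F_{0,l}(0),B_l)$. Doob's inequality and Lemma 1 give $\mathbb E\max_{l\le L}\log^+|B_l|\le C\sqrt L$. Since $Q$ is convex,
$$\operatorname{Lip}(f_L)\le\|W^0\|\sqrt L\,\max_{l\le L}|B_l|,$$
and the claim follows. $\square$

### D. Proof of Lemma 2

For compact $A\subset Q$, let $\mathcal R_m(A)=\mathbb E\max_AS_m\ge0$. Put $R(y)=\sum_{l=2}^ma(F_{1,l}(y))$, which is independent of $F_1$. Negating $(W^1,b^1,W^2)$ preserves the law of the network, changes the sign of the first summand of $S_m$, and leaves the others unchanged. Hence
$$\mathcal R_m(A)=\tfrac12\,\mathbb E\Big[\max_{F_1(A)}(R+a)+\max_{F_1(A)}(R-a)\Big].$$
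Given $F_1$, the conditional value of the right side is at least $\mathcal R_{m-1}(F_1(A))$. For any compact $A_\pm\subset F_1(A)$ determined by $F_1$, it is also at least
$$\tfrac12\Big(\min_{A_+}a-\max_{A_-}a\Big)+\tfrac12\mathcal R_{m-1}(A_+)+\tfrac12\mathcal R_{m-1}(A_-).\tag{4}$$

We define a chain of paths, starting from $\gamma_0=\gamma$. Given $\gamma_l$, form $F_{l+1}\circ\gamma_l$. If the values of $a$ at its endpoints differ by less than $1$, let this path be $\gamma_{l+1}$. Otherwise we *cut* it, as follows.

- Let $A_-$ run from the endpoint with the lower value until $a$ has first risen by $1/3$.
- Let $A_+$ run from the endpoint with the higher value until $a$ has first fallen by $1/3$.
- Choose $\gamma_{l+1}$ between these two subpaths by an independent fair coin.

At a cut, the first term of (4) is at least $1/6$. If $I_L$ counts the cuts in the first $L$ steps, induction gives
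$$\mathcal R_L(\gamma)\ge\tfrac16\,\mathbb EI_L.\tag{5}$$

Now follow the endpoints of $\gamma_l$, at distance $\rho_l$, and let $K_L=\#\{l<L:\rho_l\ge r_0\}$. When $\rho_l\ge r_0$, the next preactivations $(h,h+\rho_lu)$ lie in $[-2,-1]^n\times[1,2]^n$ with probability at least $c$. This forces a cut, so $\mathbb EI_L\ge c\,\mathbb EK_L$.

Just before and just after a cut, the endpoints are at least $1/(3\sqrt n)$ apart. A cut therefore changes $Z$ by at most $C$. Let $X$ be the martingale part of the changes in $Z$ made by the layers, which satisfies (2). Lemma 5(b) gives
$$C\ge Z_L\ge Z_0+X_L+\lambda L/2-C(K_L+I_L).$$
If $\lambda>0$, taking expectations gives $\mathbb EI_L\ge cL-C_\gamma$. If $\lambda=0$, the inequality implies $C(K_L+I_L)\ge X_L^+-C_\gamma$, and (2) gives $\mathbb EI_L\ge c\sqrt L-C_\gamma$. Here only $C_\gamma$ depends on the path. The lemma follows from (5). $\square$

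### E. Proof of Lemma 3

*Step 1: one block.* Take $0<\rho_0<r_1\le r_0$. The constants in this step do not depend on $\rho_0$ or $r_1$. Start a pair at $(0,\rho_0e_1)$ and let
$$T=\min\{l:\rho_l\ge r_1\}.$$
Before $T$, the drift of $Z$ is nonnegative. Since $Z$ is bounded above, (3) shows that $T<\infty$ almost surely.

Optional stopping gives $\mathbb EZ_{T\wedge t}\ge Z_0$. As $V_l\ge Z_l-C$, Lemma 5(a) gives $c\,\mathbb E\sum_{l<T\wedge t}D_l^{1/4}\le C-Z_0$. Letting $t\to\infty$,
$$\mathbb E\sum_{l<T}D_l^{1/4}\le C(1+|\log\rho_0|).\tag{6}$$

From now on, $X$ is the martingale part of $Y$. For $l\le T$, Lemma 4(b) gives
$$|X_l-(Y_l-Y_0)|\le C\sum_{k<T}\rho_k^{1/2}\le Cr_1^{1/4}\sum_{k<T}D_k^{1/4}.$$
Thus $H=X_T$ and $\max_{l\le T}X_l$ are integrable, and
$$\mathbb EH\ge\log(r_1/\rho_0)-C-Cr_1^{1/4}(1+|\log\rho_0|).$$
Fix $r_1$ with $Cr_1^{1/4}\le1/2$, and then fix $\rho_0$ so small that $\mathbb EH>0$. If $\mathbb ET$ were finite, optional stopping would give $\mathbb EH=0$. Hence $\mathbb ET=\infty$.

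*Step 2: counting blocks.* Restart the pair at $(0,\rho_0e_1)$ at every $T_j$, and concatenate the martingale parts into one martingale $X$. Its increments over blocks are i.i.d. copies of $H$. Its maxima within blocks, measured from their starting values, are i.i.d. and integrable. The strong law gives
$$\max_{l\le L}X_l=(\mathbb EH+o(1))\,N_L\quad\text{a.s.}\tag{7}$$
Let $(z_l,z_l')$ be the pair fed into layer $l+1$, at distance $\rho_l$. By (6), Wald's identity and $\mathbb ET=\infty$,
$$\mathbb E\Big[N_L+\sum_{l<L}\rho_l^{1/2}\Big]=o(L).\tag{8}$$

*Step 3: quadratic variation.* Put $\theta_l=(z_l,(z_l'-z_l)/\rho_l)$ and
$$s(z,v)=\operatorname{Var}\Psi\big(F(z),\{\nabla F(z)v\}\big).$$
The variable on the right is a fixed function of $(h,u)$ with a bounded fourth moment, so $s$ is Lipschitz by (A2). Also $s\ge c$ by Lemma 4(c). Homogeneity and Lemma 4(a) show that the conditional variance of $X_{l+1}-X_l$ is $s(\theta_l)+O(\rho_l^{1/2})$.

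Let $\tau^2=\pi(s)>0$ and $\psi=\sum_{j\ge0}P^j(s-\tau^2)$. By (A1), $\psi$ is bounded and $\psi=s-\tau^2+P\psi$. By (A2), it is Lipschitz.

Let $\theta_{l+1}^-$ be the next state before any restart. It is within $2\eta$ of the tangent update of $\theta_l$, where $\eta=e^{2\rho_l\|W^{l+1}\|}-1$. Therefore
$$s(\theta_l)-\tau^2=\psi(\theta_l)-\mathbb E[\psi(\theta_{l+1}^-)\mid\mathcal F_l]+O(\rho_l).$$
Summing over $l<L$ leaves a martingale with bounded increments and an error $O(1+N_L+\sum_{l<L}\rho_l)$. By (8), the averages of the conditional variances of the increments of $X$ converge to $\tau^2$ in $L^1$.

*Step 4: the joint limit.* Negating $(W^{l+1},b^{l+1})$ negates the next increment of $S_l(0)$. It preserves the next increment of $X$, because $\Psi(-z,-B)=\Psi(z,B)$. The conditional covariance of the two increments is therefore zero.

By the martingale invariance principle, the pair
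$$\big(S_{\lfloor tL\rfloor}(0)/\sqrt{nL},\ X_{\lfloor tL\rfloor}/\sqrt L\big)$$
converges to two independent Brownian motions with variances $q$ and $\tau^2$. The maximum of a standard Brownian motion on $[0,1]$ has the law of $|G'|$. So (7) gives the asserted limit, with $\nu=\tau/\mathbb EH$.

Conditioning on an event in $\mathcal F_1$ of positive probability preserves the martingale property after time $1$ and the conditional moments of later increments. It also preserves convergence in probability. The same proof therefore applies under this conditioning. $\square$
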